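# Routing to Minimize Fuel Has No PTAS in Doubling Metrics Unless ETH Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cumulative vehicle routing problem, the fuel used per unit distance is an affine function of the load. If the load is ignored and the capacity is infinite, the problem becomes the traveling salesperson problem, which has a polynomial-time approximation scheme (PTAS) in every fixed doubling dimension. We show that this does not extend to fuel. Assuming the Exponential Time Hypothesis (ETH), there are constants $\varepsilon,c>0$ such that, in every sufficiently large constant doubling dimension $d$, no algorithm achieves factor $1+\varepsilon$ in time $2^{O((\log n)^{cd})}$. This holds with equal weights and infinite capacity. The same bound holds for capacitated vehicle routing with unit demands, so under ETH its known quasi-polynomial scheme for doubling metrics cannot be made polynomial. The results do not cover Euclidean or planar metrics.

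*Keywords:* Hardness of Approximation, Fuel Consumption, Cumulative Vehicle Routing Problem, Doubling Dimension

## 1. Introduction

A loaded vehicle burns more fuel than an empty one. Gaur, Mudgal and Singh [6] gave constant factor approximation algorithms for routing under this cost by cutting a traveling salesperson (TSP) tour into trips. For a vehicle of infinite capacity their factor is 2.5. It drops to $2+\varepsilon$ in any class of metrics where TSP has a PTAS.

It is natural to ask whether the remaining loss is necessary. When the geometry lets us minimize distance to any accuracy, does it also let us minimize fuel? We answer this for doubling metrics, a standard model of low-dimensional distances. Under ETH, the answer is no.

### 1.1. Cumulative VRPs

We use the model of Kara et al. [10], as formulated in [6].

**Input.** We are given a depot and $n$ weighted objects in a metric space, a capacity $Q$, and constants $a>0$ and $b\ge 0$.

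**Feasible Solution.** A solution is any number of directed tours through the depot. Each object is collected by exactly one tour, and no tour collects weight more than $Q$.

**Cost Function.** If object $i$ has weight $w_i$ and is carried for a distance $t_i$, the fuel consumed is
$$a\cdot(\text{total length of the tours})+b\sum_i w_it_i .$$

Following [6], EQ-INF-FM is the case of equal weights and $Q=\infty$. For $b=0$ it is TSP. The case of unit weights, $b=0$ and $Q$ given in the input is the capacitated vehicle routing problem (CVRP).

A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius. ETH [8] implies that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

### 1.2. Our contributions

Assuming ETH, we prove that there are absolute constants $\varepsilon,c>0$ and $d_0$ with the following property. For every fixed $d\ge d_0$, neither of the following problems has a factor $1+\varepsilon$ algorithm with running time $2^{O((\log n)^{cd})}$ in doubling dimension $d$:

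1. **EQ-INF-FM**, for any fixed $a,b>0$.
2. **CVRP** with unit demands.

The first result separates fuel from distance. The second shows that the quasi-polynomial running time of the known scheme for CVRP is necessary. To our knowledge, the existence of a PTAS in fixed doubling dimension was open for both problems. We have not tried to optimize $\varepsilon$, $c$ or $d_0$.

## 2. Previous Work

In general metrics, the algorithms of [6] build on the tour partitioning method of Haimovich and Rinnooy Kan [7]. Zhao and Xiao [17] improved the factor for unequal weights and finite capacity from 4 to 3.194.

In the Euclidean plane, Sitters [14] gave a PTAS for equal weights when only one tour is allowed. Das and Mathieu [5] gave a quasi-polynomial scheme for CVRP in the plane. Sitters [15] reduced its running time to $n^{O_\varepsilon(\log\log n)}$ through the *$m$-paths problem*, in which points must be covered by $m$ paths with common ends. Our intermediate problem is a version of it with two kinds of paths.

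For doubling metrics, the following two results are the closest to ours. The first extends Arora's Euclidean scheme [2].

**Theorem 1.** [4] *For every fixed $d$, TSP has a randomized PTAS in metrics of doubling dimension $d$.*

**Theorem 2.** [9] *For every fixed $d$, CVRP has a quasi-polynomial time approximation scheme in metrics of doubling dimension $d$.*

TSP is APX-hard when the dimension grows like $\log n$ [16]. In fixed dimension, Theorem 2 rules out an APX-hardness proof for CVRP unless NP has quasi-polynomial algorithms. We therefore use a reduction of subexponential size, as was done for free games in [1]. The only earlier theorem that our proofs need is the following.

**Theorem 3.** [13] *There are a constant $\gamma_0\in(0,1)$ and a polynomial-time map from 3-SAT formulas to families of triples on a set $E$, with each element in at most three triples, such that the following holds. If the formula is satisfiable, some of the triples partition $E$. Otherwise, every family of disjoint triples leaves at least $\gamma_0|E|$ elements uncovered.*

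We also borrow two ideas. Our metric is built by recursive edge replacement, like the Laakso graphs [11, 12], and we add up a small quadratic gain over many scales, as in the proof that those graphs do not embed well in Euclidean space. Lemma 3 is a discrete analogue of the rigidity of two incompatible gradients, due to Ball and James [3]. We prove it directly by a Vitali covering argument.

## 3. Our Results

We first outline the reduction. Two large fleets cross a network with $N$ nested scales, and every scale contains copies of the same hard instance. A Boolean variable is represented by a square grid that is served cheaply by one fleet or by the other, but not by a mixture. The variables perturb the traffic by a relative amount $\alpha$, and violated constraints raise the cost by a relative amount of order $\alpha^2$.

Perturbations from different scales add up like a random walk. We can therefore afford $N=\Theta(\alpha^{-2})$ scales, which gives a constant gap. A perturbation this small cannot pay for a detour of relative length much larger than $\alpha$. So an instance of size about $\alpha^{-D}$ can be packed into $O(D)$ dimensions, while $\log n$ is only about $\alpha^{-2}$.

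We begin with the form of the hard instance. Let $F$ be a digraph with $q$ nodes, in which each arc $f$ has a size $\kappa_f\in\{1,3\}$ and some arcs are *fixed*. A *setting* $x$ gives each arc a value in $\{0,1\}$, with value 1 on the fixed arcs. The *imbalance* of a node $u$ is
$$I_x(u)=\sum_{f\text{ into }u}\kappa_fx_f-\sum_{f\text{ out of }u}\kappa_fx_f .$$

**Lemma 1.** *Let $\gamma=\gamma_0/84$. A formula can be mapped in polynomial time to such a digraph $F$, in which every node meets at most four arcs and has total incoming and total outgoing size at most 3 each. If the formula is satisfiable, some setting has $I_x\equiv0$. Otherwise, every setting has $I_x(u)\ne0$ for at least $\gamma q$ nodes.*

**Proof:** Apply Theorem 3. Create nodes $i^+,i^-$ for each element $i$, and $\tau^+,\tau^-$ for each triple $\tau$. Then $q\le4|E|$. Add an arc $\tau^-\tau^+$ of size 3 and a fixed arc $i^+i^-$ of size 1. For $i\in\tau$, add arcs $\tau^+i^+$ and $i^-\tau^-$ of size 1. Given a partition of $E$, turning on the arcs of its triples gives $I_x\equiv0$.

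Now suppose that a setting has $U$ unbalanced nodes. Call $\tau$ chosen if $\tau^-\tau^+$ has value 1. Call $i$ clean if $i^+$ and all $\tau^+$ with $\tau\ni i$ are balanced. At most $3U$ elements are not clean, and a clean element lies in exactly one chosen triple.

Hence the chosen triples with three clean elements are disjoint. An element that they miss is either not clean or shares a triple with an element that is not clean. There are at most $21U$ such elements. For an unsatisfiable formula this gives $21U\ge\gamma_0q/4$. ∎

Next we define the intermediate problem. Let $G$ be an undirected graph with edge lengths and terminals $s,t$. Some other vertices are *clients*, and each client $v$ has a penalty $\omega_v$. Each client is either *reserved* or *common*.

For an integer $m$, a *plan* consists of $m$ A-walks and $m$ B-walks from $s$ to $t$, together with any number of closed A-walks from $s$. Each client is either *served* at one visit of one walk, or skipped. Only A-walks may serve reserved clients. The *cost* of a plan is its total length plus the penalties of the skipped clients.

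### 3.1. The construction

Put $\mu=1/10$, $\xi=\gamma/288$ and $\delta=\xi^2/10^5$. Let $\beta\le\delta/2$ be a sufficiently small absolute constant with $1/\beta$ an integer, and put $J=\beta^{-4}$. Fix an integer $D\ge1$. Let $k$ be the least integer with $k^D\ge2q$ and $k\ge1/\beta$. Define
$$T=\lceil2000/\gamma\rceil k,\qquad M=2T+30k+9,\qquad \alpha=\beta/M,\qquad N=\lfloor\beta M^2\rfloor .$$
Then
$$\tfrac13\le \tfrac TM\le\tfrac12,\qquad \tfrac{28k+7}{M}\le\tfrac{\gamma}{108},\qquad \tfrac12\beta^3\le N\alpha^2\le\beta^3,\qquad \tfrac{N\alpha}{M}\le\beta^2. \tag{1}$$

**The graph $H$.** Identify the nodes of $F$ with distinct points of $\{0,\dots,k-1\}^D$, and do the same for the arcs. Color the arcs with seven colors so that arcs sharing a node get different colors.

Each node $u$ gets a *wire*, which is a path of $M$ steps in $\mathbb Z\times\mathbb Z^D\times\mathbb Z^D\times\mathbb Z$ starting at the origin. The first coordinate, called the *layer*, increases by one in each step. The other coordinates form the position. When a wire moves to a position, each coordinate changes by one per step until it reaches its target. The wire of $u$ has five phases:

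1. Wait one step, then move to $(u,0,0)$ in $k$ steps.
2. Wait $T$ steps.
3. Make one round of $4k+1$ steps for each color. If no arc of that color meets $u$, wait. Otherwise let $f$ be this arc, and put $\iota=1$ if $u$ is its tail and $\iota=2$ if $u$ is its head. Move to $(u,f,\iota)$ and then to $(0,f,\iota)$, in $k$ steps each. Wait one step, and retrace the positions back to $(u,0,0)$.
4. Wait $T$ steps.
5. Retrace the positions of phase 1.

In phases 2–4 the wires are vertex-disjoint, since at each layer any two of them differ in the label $u$ or in the pair $(f,\iota)$.

Let $H$ be the union of the wires, together with one *switch edge* for each arc $f$. This edge spans the middle step of the round of $f$, and leads from the wire of the tail to the wire of the head. Every edge of $H$ has $\ell_\infty$-length 1, and the two ends of $H$ have degree 1. For a wire edge $e$, let $p_e$ be the fraction of the wires that use it. Then $\sum_ep_e=M$.

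**The recursion.** Put $\ell_j=M^{-j}$. The graph $G_0$ is a single wire edge $st$ of level 0, length 1 and *width* $m$.

For $j<N$, obtain $G_{j+1}$ from $G_j$ by replacing each wire edge with a copy of $H$. The new edges have level $j+1$ and length $\ell_{j+1}$. If the replaced edge has width $W$, the copy of a wire edge $e$ gets width $p_eW$. The switch edge of an arc $f$ gets width
$$K=\alpha\kappa_fW/q .$$
We also join any two vertices of the copy by a *shortcut*, whose length is $\ell_{j+1}$ times their $\ell_\infty$-distance. Switch edges and shortcuts are left unchanged at later levels.

For a 0/1 vector $y$ on the arcs, write $\kappa(y)=\sum_f\kappa_fy_f/q\le3$. The sum of length times width is $m$ over the wire edges of any one level. Over all switch edges it is $Sm$, where
$$S=N\alpha\kappa(\mathbf 1)/M,\qquad S\le3\beta^2,\qquad \beta S\le3N\alpha^2. \tag{2}$$

**Ribbons.** A *ribbon* of length $\ell$ has $r$ *lanes*, with *tolls* $0\le c_1\le\dots\le c_r<1$. It is a grid graph with $r$ rows (the lanes) and $J^2m-1$ columns. Horizontal edges have length $h=\ell/(J^2m)$. Vertical edges between lanes $i$ and $i+1$ have length $(1-c_i)h$. Two further edges of length $h$ join the ends of lane 1 to the two endpoints of the ribbon.

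Every grid vertex is a client. A client in lane $i$ has penalty $h$ and *list price* $(1-c_i)h$. We always have $r\le Jm$, so $rh\le\ell/J$.

**The graph $G$.** Keep the shortcuts of $G_N$. Replace each wire edge, of length $\ell$ and width $W$, by two parallel ribbons of length $\ell$:

- a reserved ribbon with $W/\mu$ lanes and tolls $c_i=\mu(i-1)/W$;
- a common ribbon with $JW$ lanes, all of toll $1/2$.

Replace each switch edge $uv$, of length $\ell$ and width $K$, by a *sheet* and $4J$ ribbons. The sheet is the grid graph on $\{0,\dots,K+1\}^2$, with edges of length $h=\ell/(K+1)$. Its $K^2$ interior vertices are clients with penalty and list price $h$. They are reserved if the arc is fixed, and common otherwise.

On each side of the sheet take the border vertices numbered $K/J,2K/J,\dots,K$. Attach to each of them a ribbon of length $\ell$ with $K/J$ lanes:

- reserved ribbons of toll 0 join $u$ to the left side, and the right side to $v$;
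- common ribbons of toll $1/5$ join $u$ to the bottom side, and the top side to $v$.

Finally, let $m$ be the least multiple of $2J(qM/\beta)^N$ that is at least $J$ times the number of ribbons and sheets. This makes all the numbers of lanes and vehicles below integers. It also means that an error of $O(1)$ per ribbon or sheet adds up to $O(\beta^4m)$.

The graph $G$ has size $2^{O(q^{2/D}\log q)}$. The penalties sum to $O(Jm)$. Let $\Pi$ be the sum of all list prices, and put
$$Z_0=\Pi+m\left(\tfrac12+\tfrac\mu2-\mu S\right).$$

**Lemma 2.** *The shortest path metric of $G$ has diameter at most 9 and doubling dimension $O(D)$.*

**Proof:** Call the part of $G$ that replaces a wire edge or a switch edge a *piece*. A piece meets the rest of $G$ only at its two ends. Induction from level $N$ back to level 0 gives three facts about distances inside the piece of an edge of length $\ell$:

- the two ends are at distance at least $\ell$;
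- every vertex is within $4\ell$ of an end;
- if the edge was replaced by a copy of $H$, the distances between vertices of that copy are the scaled $\ell_\infty$-distances.

The bound on the diameter follows. Also, distinct vertices of $G_j$ are at least $\ell_j$ apart. Since the ends of $H$ have degree 1, each vertex meets $2^{O(D)}$ wire and switch edges of $G_j$.

Take a ball of radius $r$. Let $j\le N$ be the largest index with $\ell_j>2r$, or $j=0$ if there is none. The ball contains at most two vertices of $G_j$, so it meets the pieces of only $2^{O(D)}$ edges of $G_j$. Within each piece it is covered by three balls of radius $r$ in the metric of that piece, centered at the two ends and at the original center. It suffices to cover one such ball by $2^{O(D)}$ balls of radius $r/2$.

The piece of a switch edge, or of a wire edge of level $N$, consists of a constant number of grids glued at a constant number of vertices. Each grid is a subset of the rectilinear plane, so such a piece has constant doubling dimension.

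For any other piece we have $r\ge\ell_{j+1}/2$. Every vertex of the ball is within $4\ell_{j+1}$ of a vertex of the copy of $H$, and these vertices lie in an $\ell_\infty$-ball of radius $O(r)$. If $r\ge16\ell_{j+1}$, an $(r/4)$-net of them gives the required centers. Otherwise the ball meets only $2^{O(D)}$ pieces of level $j+1$. We repeat the argument once in each of them, and now $r\ge16\ell_{j+2}$. ∎

### 3.2. A sheet has only two states

Fix a plan and a sheet. A *step* is one traversal of an edge by a walk. The step that leaves a client just after it is served is its *serving step*.

Call a client of the sheet *red* if its serving step is an A-step to the right, and *blue* if it is a B-step upwards. These steps are *regular*, and all other steps along edges of the sheet are *irregular*. Let $\rho$ be the number of red clients. Let $\nu$ be the number of irregular steps plus the number of skipped clients of the sheet.

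**Lemma 3.** *There is $x\in\{0,1\}$ with $|\rho-xK^2|\le\xi K^2+\nu/\delta$. If the sheet is reserved, we can take $x=1$.*

**Proof:** All but at most $\nu$ clients are red or blue. So $x=1$ works if at most $\xi K^2$ clients are blue, which covers reserved sheets. Also, $x=0$ works if $\rho\le\xi K^2$ or $\nu\ge\delta K^2$. It remains to rule out the case that $\nu<\delta K^2$ and each color occurs more than $\xi K^2$ times.

A *passage* is a maximal subwalk along edges of the sheet. It starts and ends on the border. Call it *straight* if it has fewer than $\xi K/8$ irregular steps. A passage with $i$ irregular steps has at most $K+1+i$ regular steps. Hence the passages that are not straight contain at most $24\nu/\xi\le\xi K^2/4$ regular steps.

At most $\xi K^2/2$ clients are within $\xi K/8$ steps of the border. So at least $\xi K^2/4$ red clients are farther from the border and are served on straight passages. Such a passage starts on the left side, ends on the right side, and avoids the top and the bottom. It has at most $3K$ regular steps.

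We thus obtain at least $\xi K/12$ A-passages that cross from left to right. In the same way we obtain at least $\xi K/12$ B-passages that cross from bottom to top and avoid the other two sides.

By planarity, each of these A-passages meets each of these B-passages at an interior vertex. At most one regular step leaves any vertex, so an irregular step leaves the meeting point. We now bound the number of pairs that can meet in this way.

Let $\mathrm{box}(v,r)$ be the set of vertices at $\ell_\infty$-distance less than $r$ from $v$, in grid units. For a vertex $v$ that is left by an irregular step, let $r_v\ge1$ be the largest power of two $r$ such that at least $r^2$ irregular steps start in $\mathrm{box}(v,r)$. Then $r_v\le\sqrt\nu<K/8$.

Choose disjoint boxes $\mathrm{box}(v_i,r_i)$ from this family greedily, in order of decreasing radius. Then $\sum_ir_i^2\le\nu$, and every meeting point lies in some $\mathrm{box}(v_i,2r_i)$.

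At most $64r_i^2$ regular steps start in $\mathrm{box}(v_i,4r_i)$. By the maximality of $r_i$, fewer than $16r_i^2$ irregular steps start there. A crossing passage is not contained in this box, so if it meets $\mathrm{box}(v_i,2r_i)$ it accounts for at least $2r_i$ of these steps. Hence at most $40r_i$ crossing passages meet $\mathrm{box}(v_i,2r_i)$, and they form at most $400r_i^2$ pairs of opposite types. Therefore
$$(\xi K/12)^2\le400\nu<400\,\delta K^2,$$
which contradicts the choice of $\delta$. ∎

### 3.3. The cost of a plan

In Lemmas 4 and 5, the constants in $O(\cdot)$ do not depend on $\beta$, $D$ or $F$.

Both proofs use a random chain $e_0,e_1,\dots,e_N$ of wire edges. Here $e_0=st$, and $e_{j+1}$ is the copy of $e$ inside $e_j$ with probability $p_e/M$. Equivalently, we choose a uniform wire and a uniform step on it. An edge of level $j$ and width $W$ equals $e_j$ with probability $\ell_jW/m$.

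**Lemma 4.** *If the formula is satisfiable, there is a plan of cost at most*
$$Z_0+m\left(\mu\gamma N\alpha^2/24+O(\beta^{7/2})\right).$$
*It skips no client and has one closed walk. Each of its $s$–$t$ walks has length at most 4 and serves clients of total penalty at most 4.*

**Proof:** Let $x$ be a setting with $I_x\equiv0$. For $y\in\{x,\mathbf 1-x\}$, define a unit flow on $H$ as follows. Every wire starts with $1/q$, and the switch edge of $f$ transfers $\alpha\kappa_fy_f/q$ from the tail wire to the head wire. The flow on a wire edge $e$ is then $p_e(1+\alpha u_e)$ with $|u_e|\le3$.

For $y=x$, the balance of the setting gives $u_e=0$ outside phase 3. If $e$ is drawn with probability $p_e/M$, then (1) gives $\mathbb E u_e^2\le\gamma/12$ in this case.

Route the $m$ vehicles of fleet A by splitting them, in every copy of $H$, in proportion to the flow for $y=x$. Route fleet B in the same way with $y=\mathbf 1-x$.

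For either fleet, let $Y_j$ be the number of its vehicles on $e_j$ divided by the width of $e_j$. This is a product of $j$ independent copies of $1+\alpha u_e$. Each of the $M$ steps carries total flow 1, so $\mathbb E(1+\alpha u_e)=1-z$, where $z=\alpha\kappa(y)/M$. By (1), for $j\le N$,
$$\mathbb EY_j=1-jz+O(\beta^4),\qquad \mathbb EY_j^2=1-2jz+j\alpha^2\,\mathbb Eu_e^2+O(\beta^4). \tag{3}$$
It follows that $\mathbb E(Y_j-1)^2=O(\beta^3)$, and so $\mathbb E|Y_j-1|=O(\beta^{3/2})$.

We now turn these flows into walks. The *excess* of a part of a walk is its length minus the list prices of the clients it serves. The cost of the plan will be $\Pi$ plus the total excess.

Vehicles that cross a ribbon take lanes $1,2,\dots$, one vehicle per lane. The vehicle in lane $i$ has excess at most $(c_i+3/J)\ell$. The closed walk sweeps the unused lanes column by column. This has excess $O(1)$ per ribbon, including the trip from $s$ and back. So, up to a total error of $O(\beta^4m)$, we need only count the tolls $c_i\ell$.

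*Wire edges.* Fleet A uses the reserved ribbon and fleet B the common one. Vehicles that find no free lane use the parallel shortcut, which amounts to a toll of 1. On an edge of width $W$, a group of $\Phi$ vehicles of fleet A pays at most $\ell\mu\Phi^2/(2W)$. By (3), fleet A pays at most
$$\frac{\mu m}2\,\mathbb EY_N^2\le m\left(\frac\mu2-\frac{\mu N\alpha\kappa(x)}M+\frac{\mu\gamma N\alpha^2}{24}+O(\beta^4)\right). \tag{4}$$
Fleet B pays $1/2$ per unit length. Its use of shortcuts adds at most $m\,\mathbb E(Y_N-J)^+\le m\,\mathbb EY_N^2/J=O(\beta^4m)$.

*Switch edges.* Exactly one fleet uses a given switch. Suppose first that exactly $K$ vehicles arrive. They fill the lanes of their ribbons, and each serves one row of the sheet (fleet A) or one column (fleet B). Apart from the tolls, the excess is $O(\ell K/J+\ell)$. A vehicle of fleet A pays no toll, and a vehicle of fleet B pays $2\ell/5=(1/2-\mu)\ell$.

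In fact $KY$ vehicles arrive, where $Y$ is the value of $Y_j$ at the wire edge whose copy of $H$ contains the switch. Surplus vehicles take the shortcut. The closed walk does the work of each missing vehicle and returns by the shortcut. This changes the cost by $O(\ell K|Y-1|+1)$, which sums to $O(\beta^{7/2}m)$ by (2).

The wire and switch edges on the route of any vehicle have total length 1. Hence fleet B pays
$$m\left(\frac12-\frac{\mu N\alpha\kappa(\mathbf 1-x)}M+O(\beta^{7/2})\right).$$
Adding this to (4) gives the bound on the cost.

A vehicle travels at most $4\ell$ for a wire or switch edge of length $\ell$, so its walk has length at most 4. Each of its serving steps has length equal to the penalty of the client served. This gives the last claim. ∎

**Lemma 5.** *If the formula is unsatisfiable, every plan costs at least*
$$Z_0+m\left(\mu\gamma N\alpha^2/16-O(\beta^{13/4})\right).$$

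**Proof:** Fix a plan. Lemma 3 assigns a value to every sheet, and hence a setting $x$ to every copy of $H$. Different copies may get different settings. From them we construct potentials $\varphi_A,\varphi_B$ on the vertices and prices $\pi_v$ on the clients.

The *reduced cost* of a step from $u$ to $v$ by fleet $X$ is its length minus $\varphi_X(v)-\varphi_X(u)$, and minus $\pi_u$ if it is a serving step. By telescoping, the cost of the plan equals
$$m\!\!\sum_{X\in\{A,B\}}\!\!\big(\varphi_X(t)-\varphi_X(s)\big)+\sum_v\pi_v+\sum_{\text{steps}}\text{reduced cost}+\sum_{v\text{ skipped}}(\omega_v-\pi_v). \tag{5}$$

*Potentials on $G_N$.* Let $\varphi_B$ increase by $\ell/2$ along every wire or switch edge of length $\ell$.

Write the increase of $\varphi_A$ along such an edge $e$ as $\mu(1+\sigma_e)\ell$, and start with $\sigma_{st}=0$. Let $g(i)$ be the function of the layer that is 0 in phase 1, rises by one per step in phase 2, equals $T$ in phase 3, falls by one per step in phase 4, and is 0 in phase 5.

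Call a wire edge $e$ *live* if $|\sigma_e|\le\beta^{5/4}$. Suppose that $e$ is live and has level $j<N$, and let $x$ be the setting of its copy of $H$. At layer $i$ of the wire of $u$, let $\varphi_A$ exceed its value at the start of $e$ by
$$\mu\ell_{j+1}\Big((1+\sigma_e)\,i-\frac\alpha2I_x(u)\,g(i)\Big). \tag{6}$$
This is well defined, because $g=0$ wherever wires share vertices. If $e$ is not live, omit the second term.

From one level to the next, $\sigma$ changes on wire edges by at most $3\alpha/2$. It stops changing once an edge is not live. So $|\sigma_e|\le2\beta^{5/4}$ on all wire edges.

The switch edge of an arc $f$ inside a live edge $e$ has
$$\sigma=\sigma_e-\frac{\alpha T}2\big(I_x(\text{head of }f)-I_x(\text{tail of }f)\big). \tag{7}$$
Inside any other edge it has $\sigma=\sigma_e$. Since $\alpha T\le\beta/2$, we get $|\sigma|\le2\beta$ on all switch edges.

Across a shortcut of length $\Delta\ell_{j+1}$, where $\Delta\ge1$, the expression (6) changes by at most
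$$\mu\ell_{j+1}\big((1+2\beta^{5/4})\Delta+3\beta/2\big)\le2\mu\Delta\ell_{j+1}.$$

*Potentials on $G$.* On the sheet of a switch edge $uv$, let $\varphi_A$ vary linearly from $\varphi_A(u)$ on the left side to $\varphi_A(v)$ on the right side. Let $\varphi_B$ vary linearly from $\varphi_B(u)+\ell/5$ on the bottom to $\varphi_B(v)-\ell/5$ on the top, so that its slope is $\mu$. On each ribbon, let both potentials be constant on columns and linear between the endpoints.

On every edge of $G$, the slope of $\varphi_A$ is at most $1/5$ in absolute value, and that of $\varphi_B$ is at most $1/2$. So every step that is not a serving step has reduced cost at least half its length.

*Prices on ribbons.* On the reserved ribbon of a wire edge $e$, the slope of $\varphi_A$ is $y=\mu(1+\sigma_e)$. Give a client in lane $i$ the price $(1-\max\{c_i,y\})h$. These prices fall short of the list prices by a total of at most
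$$\ell\sum_i(y-c_i)^+\le\ell+\frac\mu2\,\ell W(1+\sigma_e)^2. \tag{8}$$

On all other ribbons use the list prices. On those ribbons, the toll is at least the absolute slope of the potential of each fleet that may serve there. Hence all steps outside the sheets have nonnegative reduced cost, and $\omega_v\ge\pi_v$ on all ribbons.

*Prices on sheets.* Give each client of a sheet the price $(1-\mu)h$. The serving step of a red client has reduced cost $-\mu\sigma h$, and that of a blue client has reduced cost 0. Each irregular step and each skipped client contributes at least $\mu h$ to (5).

Let $x$ be the value of the sheet. By Lemma 3 and $|\sigma|\le2\beta\le\delta$, the contribution of the sheet to (5), less its list prices, is at least
$$-\mu hK^2-\mu\sigma h\rho+\mu h\nu\ \ge\ -\mu hK^2(1+\sigma x+2\beta\xi)\ \ge\ -\mu\ell K(1+\sigma x+2\beta\xi). \tag{9}$$

*Summation.* Write $\sigma_j=\sigma_{e_j}$ along the random chain. Combining (5), (8) and (9), the cost is at least
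$$\Pi+m\Big(\frac12+\mu-\frac\mu2\,\mathbb E(1+\sigma_N)^2-\mu S-2\mu\beta\xi S-O(\beta^4)\Big)-\mu\sum_{\text{sheets}}\ell K\sigma x. \tag{10}$$

If $e_j$ is live, let $V_j=\frac1q\sum_uI_x(u)^2$, where $x$ is the setting inside $e_j$. Otherwise let $V_j=0$. Put
$$\Psi=\frac{\alpha^2T}M\sum_{j<N}\mathbb EV_j .$$
Along each wire, $g$ rises for $T$ steps and falls for $T$ steps. So $(\sigma_j)$ is a martingale, and its increments have conditional variance $\alpha^2TV_j/(2M)$. Therefore
$$\mathbb E(1+\sigma_N)^2=1+\mathbb E\sigma_N^2=1+\Psi/2.$$

For any setting $x$,
$$\sum_f\kappa_fx_f\big(I_x(\text{head of }f)-I_x(\text{tail of }f)\big)=\sum_uI_x(u)^2.$$
Together with (7) and (2), this gives
$$\sum_{\text{sheets}}\ell K\sigma x\le m\left(2\beta^{5/4}S-\Psi/2\right)=m\left(O(\beta^{13/4})-\Psi/2\right).$$
So (10) is at least $Z_0+m\big(\mu\Psi/4-2\mu\beta\xi S-O(\beta^{13/4})\big)$.

It remains to bound $\Psi$ from below. Since $V_j\le9$, we have $\mathbb E\sigma_N^2\le3\beta^3$. If some $e_j$ is not live, then $|\sigma_N|>\beta^{5/4}$. By Chebyshev's inequality, this has probability at most $3\sqrt\beta$. On a live edge, Lemma 1 gives $V_j\ge\gamma$. Hence
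$$\Psi/4\ge\gamma N\alpha^2/12-O(\beta^{7/2}).$$
Finally, $2\beta\xi S\le\gamma N\alpha^2/48$ by (2), and $\frac1{12}-\frac1{48}=\frac1{16}$. ∎

We now fix $\beta$ so that the error terms are small compared with $N\alpha^2\ge\beta^3/2$. Putting $Z=Z_0+\mu\gamma N\alpha^2m/20$, we obtain the following.

**Theorem 4.** *There is an absolute constant $\varepsilon_1>0$ such that the plan of Lemma 4 costs at most $Z$ if the formula is satisfiable, and every plan costs at least $Z+\varepsilon_1m$ otherwise. Moreover, $Z$ and $\sum_v\omega_v$ are $O(m)$.*

### 3.4. From plans to tours

Let $n_0$ be the number of clients of $G$, and let $R$ be a sufficiently large absolute integer constant. Below, the constants in $O(\cdot)$ do not depend on $R$. We may assume $m\ge R^2$, since this fails only when $F$ has bounded size.

We will place several objects at the same vertex. To make all distances positive, number the objects and add $\eta|i-j|$ to the distance between objects $i$ and $j$, with the depot numbered 0. For tiny $\eta$, this has a negligible effect on the costs, and the doubling dimension stays $O(D)$. We expand all tours into walks along shortest paths.

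For fuel, the two fleets are the loaded and the empty halves of the tours.

**Theorem 5 (EQ-INF-FM).** *Let $a,b>0$. From $G$ we can construct in polynomial time an instance of EQ-INF-FM with doubling dimension $O(D)$, and a number $Z'$, with the following property. The optimum is at most $Z'$ if the formula is satisfiable, and exceeds $(1+\varepsilon)Z'$ otherwise. Here $\varepsilon>0$ is an absolute constant.*

**Proof:** Put
$$n_1=R^3mn_0,\qquad h_1=\frac{4R^2m}{n_1^2},\qquad w=\frac m{Rn_1^2}.$$
Give every object the weight $aw/b$, divide all costs by $a$, and read every tour backwards. The cost is then the total length plus $w\sum_it_i$, where $t_i$ is the distance along the tour from the depot to object $i$.

The depot is $s$. Join $t$ to a new vertex by an edge of length $R$. Join this vertex, by an edge of length $h_1$, to a corner of an $n_1\times n_1$ grid with edges of length $h_1$. Call this grid the *yard*. Its diameter is $O(1/R)$, and the doubling dimension remains $O(D)$.

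Place one object at each vertex of the yard and at each common client. Place $\lceil\omega_v/(2Rw)\rceil$ objects at each reserved client $v$.

*Satisfiable case.* Cut a Hamiltonian path of the yard into $m$ equal parts. Form $m$ tours, each consisting of an A-walk, a visit to one part, and a reversed B-walk. Cut the closed walk into $O(m/\sqrt R)$ parts of length at most $\sqrt R$, and connect each part to the depot. The total length is at most
$$Z+2Rm+4R^2m+O(m/\sqrt R).$$

Carrying the objects of the yard costs at most
$$wn_1^2\,(R+O(1))+\frac{m\,wh_1}2\Big(\frac{n_1^2}m\Big)^2=m+2Rm+O(m/R).$$
The objects at reserved clients have $t_i=O(\sqrt R)$, and their number times $w$ is $O(m/R)$. The objects at common clients cost $O(n_0wR^2)=O(1)$. The total is at most
$$Z+(4R^2+4R+1)m+O(m/\sqrt R).$$

*Unsatisfiable case.* Consider a solution in which $m'$ tours collect objects from the yard, with $y_1,\dots,y_{m'}$ objects each. The length traveled outside $G$ is at least $2Rm'+4R^2m$. The $j$th yard object on a tour has $t_i\ge R+jh_1$. So carrying the objects of the yard costs at least
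$$wn_1^2R+\frac{wh_1}2\sum_iy_i^2\ \ge\ m+\frac{2Rm^2}{m'} .$$

Take $\min\{m,m'\}$ of these tours. Split each at its first visit to the yard and delete its parts outside $G$. The first part is an A-walk, and the reversed second part is a B-walk. Every other tour gives a closed A-walk in $G$. If $m'<m$, add $m-m'$ walks of length 1 to each fleet.

We obtain a plan by skipping those reserved clients whose objects are all collected on B-walks. Such objects have $t_i\ge2R$, so the cost of carrying them pays for the penalties. By Theorem 4, the solution costs at least
$$Z+\varepsilon_1m+(4R^2+1)m+2R\Big(m'+\frac{m^2}{m'}\Big)-2(m-m')^+ .$$
Since $m'+m^2/m'=2m+(m-m')^2/m'$, this is at least
$$Z+\varepsilon_1m+(4R^2+4R+1)m-\frac m{2R}.$$

For large $R$, the bounds in the two cases differ by at least $\varepsilon_1m/2$, and both are $O(R^2m)$. ∎

For CVRP, the two fleets are the tours to a near destination and to a far one. Capacity is more expensive on the latter.

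**Theorem 6 (CVRP).** *The conclusion of Theorem 5 also holds for CVRP with unit demands.*

**Proof:** Take $a=1$. Attach the depot to $s$, and a new vertex $t'$ to $t$, each by an edge of length $R$. Let $Q=2n_0$. Place $mQ/2$ objects at each of $t$ and $t'$. Place one object at each common client, and $\lceil\omega_vQ/(2R)\rceil$ objects at each reserved client $v$. If $\Gamma$ is the number of objects at clients, then $\Gamma/Q=O(m/R)$.

*Satisfiable case.* Pair the A-walks from $s$ to $t$ into $m/2$ tours. Pair the B-walks into $m/2$ tours that continue to $t'$. By Lemma 4, each tour collects at most $4Q/R+n_0\le Q$ objects at clients. Fill the A-tours at $t$ and the B-tours at $t'$.

At most $n_0$ objects remain at $t'$, and one more tour collects them. At most $\Gamma$ other objects remain, and they lie on the closed walk or at $t$. List them in the order of the closed walk, with those at $t$ last, and collect them in consecutive groups of $Q$. Each group costs $2R+O(1)$ beyond its part of the closed walk. The total is at most
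$$Z+3Rm+2R\Gamma/Q+O(m/R).$$

*Unsatisfiable case.* Any solution has at least $m+\Gamma/Q$ tours, and at least $m$ of them pass through $t$. Suppose that the tours visiting $t'$ collect $y$ objects at clients. Then there are at least $m/2+y/Q$ such tours. The length traveled outside $G$ is therefore at least
$$3Rm+2R\Gamma/Q+2Ry/Q.$$

Split $m/2$ of the tours that visit $t'$ into two B-walks each. Split $m/2$ other tours through $t$ into two A-walks each. The remaining tours give closed A-walks. Skip the reserved clients whose objects are all collected on B-walks. Their penalties sum to at most $2Ry/Q$. By Theorem 4, the solution costs at least
$$Z+\varepsilon_1m+3Rm+2R\Gamma/Q.$$

For large $R$, the two bounds differ by at least $\varepsilon_1m/2$, and both are $O(Rm)$. ∎

**Theorem 7.** *Assume ETH. There are absolute constants $\varepsilon,c>0$ such that, for every fixed $d\ge1/c$, no algorithm with running time $2^{O((\log n)^{cd})}$ achieves factor $1+\varepsilon$ on all instances of doubling dimension at most $d$. This holds for EQ-INF-FM with any fixed $a,b>0$, and for CVRP with unit demands. In particular, neither problem has a PTAS in these metrics.*

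**Proof:** There are absolute constants $C_0,C_1\ge1$ such that a formula with $v$ variables gives $q=O(v^{C_0})$, and the instances of Theorems 5 and 6 have doubling dimension at most $C_1D$.

Put $c=1/(12C_0C_1)$ and $D=\lfloor d/C_1\rfloor$, so that $d/D\le2C_1$. The size $n$ of the instance and the time to construct it are both at most $2^L$, where
$$L=O(q^{2/D}\log q)=O(v^{3C_0/D}).$$
Then $L\le L^{cd}=O(\sqrt v)$. An algorithm as in the statement would therefore decide satisfiability in time $2^{O(\sqrt v)}$, contradicting ETH. ∎

The reductions are deterministic, so the randomized form of ETH excludes randomized algorithms as well. This is the form to compare with Theorem 1.

## 4. Conclusion

Under ETH, charging for the load removes the PTAS that TSP has in doubling metrics, once the dimension is a sufficiently large constant. All four variants studied in [6] contain EQ-INF-FM, so the lower bound applies to each of them. For CVRP in these metrics, quasi-polynomial time is sufficient by Theorem 2 and necessary under ETH by Theorem 7.

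Our graphs are not planar, and their shortest paths branch and rejoin at every scale, as in the Laakso graphs. The construction therefore gives no lower bound for planar or Euclidean instances. We also leave open the smallest doubling dimension in which the lower bound holds.
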